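# When Are View Interactions Needed? A Square-root Law for Two-view Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two views are independent given one of $K$ labels, unlabeled data yield $K$ features per view, and the Bayes classifier is linear in their $K^2$ products. In practice the features are usually just concatenated. We determine the worst-case cost of this shortcut without assuming that either view is sufficient. If the Bayes error is $\epsilon$, some linear classifier on the $2K$ concatenated features has error at most $30\sqrt{K\epsilon}$, whatever the class prior. The bound is tight up to a constant factor, simultaneously in $K$ and $\epsilon$. When $K\epsilon$ is large, every such classifier can be wrong almost always, even though $\epsilon$ tends to zero. For a fixed number $M$ of views, the tight rate is $(K^{M-1}\epsilon)^{1/M}$.

## 1. Introduction

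A common way to use data with several views is to learn a representation of each view, concatenate the representations, and train a linear classifier. Such a classifier adds the evidence from the views. The optimal classifier for conditionally independent views multiplies it. One would like to know how much accuracy this difference can cost.

The issue arises in a precise form in the feature generation model of (Ando & Zhang, 2007). There, auxiliary problems solved on unlabeled data give $K$ features per view, which span the class posteriors of that view. The authors suggest the $2K$ concatenated features when a single view predicts the label well, and otherwise offer the $K^2$ products. Yet their default method omits the products, and it performs well in their experiments with insufficient views. Their analysis does not cover this case.

Two lines of earlier work are relevant. The first proves guarantees under *view redundancy*, meaning that each view is about as informative as both together. It includes co-training (Blum & Mitchell, 1998), multi-view regression and its extensions (Kakade & Foster, 2007; Sridharan & Kakade, 2008), and contrastive learning (Tosh et al., 2021). Lee et al. (2021) show that approximate conditional independence suffices to compete with the best single-view predictor. These guarantees do not promise small error when each view alone is a poor predictor. Conditional independence allows that situation (Huang et al., 2026), and for general views concatenation can perform at chance level (Yarici & AlRegib, 2026).

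The second line studies the combination of classifiers. Kittler et al. (1998) derive the sum rule from the product rule when the posteriors stay close to the prior. The two rules agree for two classifiers and two equally likely classes (Alexandre et al., 2001). For binary votes, sharp bounds on the error of the optimal rule are known (Berend & Kontorovich, 2015; Kontorovich & Avital, 2024). Learning a linear classifier on class probabilities is a standard form of stacking (Ting & Witten, 1999). We know of no multiclass result that bounds its best error by the joint Bayes error alone.

We prove such a bound and show that it is optimal. For two views, the worst-case error of the best linear classifier has order $\min\{1,\sqrt{K\epsilon}\}$, and it tends to one as $K\epsilon\to\infty$. Thus concatenation succeeds without any redundancy when the Bayes error is small compared with $1/K$. Above that threshold, interaction features can make the difference between almost always right and almost always wrong.

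## 2. Concatenated Features and the Bayes Error

Let the label $Y\in\{1,\ldots,K\}$ have prior probabilities $\pi_y>0$. A *model* consists of this prior and $M\ge2$ views $z=(z_1,\ldots,z_M)$ that are independent given $Y$. Write $p_j(y)=P(Y=y\mid z_j)$, and let $\mathbf p_j\in\mathbb R^K$ be the vector of these posteriors. We call the model *non-degenerate* if, for each $j$, the $K$ functions $p_j(y)$ are linearly independent.

Theorem 1 of (Ando & Zhang, 2007) concerns least squares predictors of binary functions of one view from another view $z_j$. It states that if the $p_j(y)$ are linear in the input representation and these predictors have rank $K$, then the predictors span the same space as the $p_j(y)$. The linear classifiers on the concatenated learned features are then exactly those with scores

$$S_y=\sum_{j=1}^M \boldsymbol\gamma_j(y)^T\mathbf p_j,\qquad \boldsymbol\gamma_j(y)\in\mathbb R^K. \tag{1}$$

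The classifier outputs the label with the highest score, and ties go to the smaller label. Intercepts are included, because the entries of $\mathbf p_j$ sum to one. Let $R_{\rm lin}$ be the infimum of the error probability over all classifiers (1), and let $R^*$ be the Bayes error given all the views.

We write $\mathbf E_y$ for expectation given $Y=y$, and $\mathbf E_\otimes$ for expectation when the views are drawn independently from their marginals. Bayes' rule and conditional independence give

$$\pi_y\mathbf E_y f(z_j)=\mathbf E[p_j(y)f(z_j)],\qquad \pi_y\mathbf E_y f(z)=\mathbf E_\otimes[w_yf(z)], \tag{2}$$

where $w_y=\pi_y^{1-M}\prod_jp_j(y)$. Hence $R^*=\mathbf E_\otimes[\sum_yw_y-\max_yw_y]$. The following lemma divides this error among the classes.

**Lemma 1** *Let $\epsilon_y=\mathbf E_\otimes\min\{w_y,\sum_{k\ne y}w_k\}$. Then $\sum_y\epsilon_y\le2R^*$.*

**Proof** At a given $z$, let $y^*$ maximize $w_y$. The term for $y^*$ is at most $\sum_{k\ne y^*}w_k$, and so is the sum of all the other terms. ■

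The case $R^*=0$ shows why redundancy may be unnecessary. For $y\neq k$ we then have $\mathbf E_\otimes[w_yw_k]=0$, so $\prod_j\mathbf E[p_j(y)p_j(k)]=0$. Some view $j=j(y,k)$ therefore satisfies $p_j(y)p_j(k)=0$ almost surely. Take

$$S_y=-\sum_{k\ne y}p_{j(y,k)}(k).$$

Almost surely, the true label has positive posterior in every view. Its score is then zero, and every other score is negative, so the classifier makes no errors.

This classifier penalizes a label whenever a view supports a class that this view never confuses with it. With noise, every pair of classes may be confused in every view, and the sizes of the penalties become important.

## 3. Linear Classification without View Redundancy

Our main result needs no condition on the prior, on margins, or on the accuracy of individual views.

**Theorem 1** *Every model satisfies*

$$R_{\rm lin}\le M(M+4)\,(3K)^{1-1/M}(2R^*)^{1/M}.$$

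*In particular, $R_{\rm lin}\le30\sqrt{KR^*}$ for two views.*

We construct each score $S_y$ separately, so that its sign indicates whether $Y=y$. The competitors of $y$ are penalized one at a time. Each is charged only for the probability mass left by its predecessors, which avoids repeatedly counting an example that is confused with many classes.

### 3.1. Sequential Choice of Penalties

Fix $y$, and renumber the classes so that its competitors are $k=1,\ldots,K-1$. Given weights $a_{j,k}\ge0$, define the following functions of $z_j$ for $0\le k\le K-1$:

$$A_{j,k}=\sum_{l\le k}a_{j,l}\,p_j(l),\qquad W_{j,k}=e^{-A_{j,k}/p_j(y)},\qquad V_{j,k}=e^{-A_{j,k}}.$$

Where $p_j(y)=0$, we set $W_{j,k}$, and any product containing it, equal to zero. Both $W_{j,k}$ and $V_{j,k}$ lie in $[0,1]$ and are nonincreasing in $k$. The first measures the penalty relative to the evidence for $y$, and the second measures it on an absolute scale.

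**Lemma 2** *For every $\eta>0$, there are weights $a_{j,k}\geq 0$ and numbers $\theta_k\ge0$ such that, for all $j$ and $1\le k\le K-1$,*

$$\pi_y\mathbf E_y[W_{j,k-1}-W_{j,k}]=\theta_k, \tag{3}$$

$$\pi_k\,\mathbf E_kW_{j,k}\prod_{i\ne j}\mathbf E_kV_{i,k}\le\theta_k+\eta. \tag{4}$$

*Moreover,*

$$\sum_k\theta_k\le\epsilon_y^{1/M}(K\pi_y+2)^{1-1/M}. \tag{5}$$

**Proof** Suppose that the weights for classes before $k$ have been chosen. For $a\ge0$, let

$$\ell_j(a)=\mathbf E\big[p_j(y)W_{j,k-1}\big(1-e^{-ap_j(k)/p_j(y)}\big)\big],\qquad g_j(a)=\mathbf E\big[V_{j,k-1}\big(1-e^{-ap_j(k)}\big)\big].$$

These functions are continuous, concave and nondecreasing. They vanish at zero and are bounded by one. By (2), the left side of (3) equals $\ell_j(a_{j,k})$. The integrands have bounded derivatives in $a$, so differentiating and using (2) gives

$$\ell_j'(a_{j,k})=\pi_k\mathbf E_kW_{j,k},\qquad g_j'(a_{j,k})=\pi_k\mathbf E_kV_{j,k}. \tag{6}$$

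Suppose first that $W_{j_0,k-1}\,p_{j_0}(k)=0$ almost surely for some $j_0$. Then $\ell_{j_0}\equiv0$ and $\mathbf E_kW_{j_0,k}=0$. Set $\theta_k=0$, and set $a_{j,k}=0$ for $j\ne j_0$. Since $p_{j_0}(k)>0$ almost surely given $Y=k$, we can take $a_{j_0,k}$ so large that $\mathbf E_kV_{j_0,k}\le\eta$. Both (3) and (4) then hold.

Otherwise, call $k$ *active*. Now every $\ell_j$ is strictly increasing. Let $\bar\theta=\min_j\sup_a\ell_j(a)>0$, and for $0<\theta<\bar\theta$ define

$$a_j(\theta)=\ell_j^{-1}(\theta),\qquad G(\theta)=\pi_y+\frac1{M-1}\sum_jg_j(a_j(\theta)).$$

The product $\prod_ja_j(\theta)$ increases continuously from $0$ to $\infty$ on this interval. The function $G$ is continuous with values in $[\pi_y,3]$. Hence there is a point $\theta_k$ at which $a_{j,k}=a_j(\theta_k)$ and $G_k=G(\theta_k)$ satisfy

$$\pi_k^{M-1}\prod_ja_{j,k}=G_k^{M-1}. \tag{7}$$

Equation (3) holds by construction. Concavity gives $\ell_j'(a)\le\ell_j(a)/a$ and $g_j'(a)\le g_j(a)/a$. By (6) and (7), the left side of (4) is therefore at most

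$$\frac{\theta_k}{a_{j,k}}\prod_{i\ne j}\frac{g_i(a_{i,k})}{\pi_ka_{i,k}}=\theta_k\,\frac{\prod_{i\ne j}g_i(a_{i,k})}{G_k^{M-1}}\le\theta_k.$$

The last step is the inequality of arithmetic and geometric means.

It remains to prove (5). Let $h_k=\prod_j(W_{j,k-1}-W_{j,k})$. Bounding $h_k$ by its first factor and telescoping shows that $\sum_kh_k\le1$ pointwise. Multiplying (3) over the views gives

$$\theta_k^M=\mathbf E_\otimes\Big[h_k\prod_jp_j(y)\Big].$$

For active $k$, we bound the integrand in two ways. It equals $\pi_y^{M-1}h_kw_y$, which is at most $G_k^{M-1}h_kw_y$. Also, by $1-e^{-x}\le x$ and (7), it is at most $\prod_ja_{j,k}p_j(k)=G_k^{M-1}w_k$. Thus

$$\sum_{k\text{ active}}\frac{\theta_k^M}{G_k^{M-1}}\le\mathbf E_\otimes\sum_{k\neq y}\min\{h_kw_y,w_k\}\le\epsilon_y. \tag{8}$$

At step $k$ we have $g_j(a_{j,k})=\mathbf E[V_{j,k-1}-V_{j,k}]$. For each $j$ these numbers sum to at most one, so

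$$\sum_{k\text{ active}}G_k\le K\pi_y+\frac M{M-1}\le K\pi_y+2. \tag{9}$$

Write $\theta_k=(\theta_k^M/G_k^{M-1})^{1/M}G_k^{1-1/M}$. Hölder's inequality with (8) and (9) now gives (5). ■

Equation (3) records the mass of class $y$ that is lost by penalizing $k$. Inequality (4) says that the same quantity controls the mass of class $k$ that escapes the penalty.

### 3.2. The Error Bound

**Proof of Theorem 1** For each $y$, take the weights of Lemma 2. Let $A_j,W_j,V_j$ be the functions obtained after the last step, and put $\Theta_y=\sum_k\theta_k$. Define

$$S_y=\frac1M\sum_jp_j(y)-\sum_jA_j. \tag{10}$$

This score has the form (1).

Given $Y=y$, all $p_j(y)$ are positive almost surely. If $S_y\le0$, then $A_j\ge p_j(y)/M$ for some $j$, so

$$1-W_j\ge1-e^{-1/M}\ge\frac1{M+1}.$$

Summing (3) over $k$ gives $\pi_y\mathbf E_y[1-W_j]=\Theta_y$. Markov's inequality and a union bound over $j$ yield

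$$P(Y=y,\ S_y\le0)\le M(M+1)\Theta_y.$$

Next suppose that $S_y>0$, and let $j$ maximize $p_j(y)$. Then $\sum_iA_i<p_j(y)\le1$, and therefore

$$W_j\prod_{i\ne j}V_i\ge\exp\Big(-\sum_iA_i/p_j(y)\Big)>e^{-1}.$$

For every competitor $k$ we have $W_j\le W_{j,k}$ and $V_i\le V_{i,k}$. Markov's inequality, conditional independence and (4) give

$$P(Y\ne y,\ S_y>0)\le e\sum_j\sum_{k\ne y}\pi_k\,\mathbf E_kW_j\prod_{i\ne j}\mathbf E_kV_i\le eM(\Theta_y+K\eta).$$

The classifier is correct whenever the true label is the only label with a positive score. Its error is thus at most $M(M+4)\sum_y\Theta_y+eMK^2\eta$. By (5), Hölder's inequality and Lemma 1,

$$\sum_y\Theta_y\le\Big(\sum_y\epsilon_y\Big)^{1/M}\Big(\sum_y(K\pi_y+2)\Big)^{1-1/M}\le(2R^*)^{1/M}(3K)^{1-1/M}.$$

Letting $\eta\to0$ proves the theorem. For $M=2$, the constant is $12\sqrt6<30$. ■

The classifier (10) is the sum rule corrected by nonnegative cross-class penalties. Each set of penalties comes from the one-dimensional equation (7), which involves only single-view expectations.

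The bound also tolerates bounded dependence. Suppose that in each class, the joint law of the views lies between $\Lambda^{-1}$ and $\Lambda$ times the product of its marginals. Passing to the product preserves each $\mathbf p_j$ and changes every error probability by a factor of at most $\Lambda$. Theorem 1 then holds with the extra factor $\Lambda^{1+1/M}$.

### 3.3. Choice of Loss Function

Theorem 1 describes the best linear classifier, and a training criterion need not find it. Least squares can fail even when $R^*=0$.

For example, let the two views be bits, and let $Y=(z_1,z_2)$ take the values $00,01,10,11$ with probabilities $(1,4,4,4)/13$. The concatenated posteriors span the additive functions of $(z_1,z_2)$. Every least squares residual is therefore a multiple of $(-1)^{z_1+z_2}/P(z_1,z_2)$. It follows that the fitted class indicators at $00$ are $(3,4,4,-4)/7$, so this input is misclassified.

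The logistic loss $\ln\sum_ke^{S_k}-S_Y$ does not have this defect. It is convex in the weights, and it is at least $\ln2$ on each misclassified example. The next bound therefore controls the error of any near-minimizer of the expected loss. We do not claim that this bound is tight.

**Proposition 1** *Let $\kappa=\max_y\pi_y/\min_y\pi_y$. The infimum of the expected logistic loss over the scores (1) is at most $(M+1)K^2(\kappa^{M-1}R^*)^{1/(M+1)}$.*

**Proof** Take $S_y=-\sum_j\sum_{k\ne y}a_{j,y,k}\,p_j(k)$ with positive weights. Since $S_Y\le0$, the loss is at most $-S_Y+\sum_{y\ne Y}e^{S_y}$. By (2),

$$\mathbf E_ke^{-ap_j(k)}=\pi_k^{-1}\mathbf E\big[p_j(k)e^{-ap_j(k)}\big]\le\frac1{\pi_ka}.$$

Put $c_{j,y,k}=\mathbf E[p_j(y)p_j(k)]$. By conditional independence, the expected loss is at most the sum over ordered pairs $y\ne k$ of

$$\sum_ja_{j,y,k}\,c_{j,y,k}+\frac{\pi_k^{1-M}}{\prod_ja_{j,y,k}}.$$

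The infimum of this expression is $(M+1)(\pi_k^{1-M}\prod_jc_{j,y,k})^{1/(M+1)}$. It is obtained by making the $M+1$ terms equal, or as a limit if some $c_{j,y,k}$ is zero. Finally, $w_y\le\pi_y^{1-M}$ and $\mathbf E_\otimes\min\{w_y,w_k\}\le R^*$ imply

$$\prod_jc_{j,y,k}=(\pi_y\pi_k)^{M-1}\mathbf E_\otimes[w_yw_k]\le\max\{\pi_y,\pi_k\}^{M-1}R^*.$$

Summing over the pairs completes the proof. ■

## 4. Lower Bounds

We give two families of models. The first matches the rate of Theorem 1, and the second shows complete failure above the threshold. Both have uniform priors and finitely many inputs. Both are non-degenerate, so the failure persists when feature generation recovers the span of the posteriors exactly.

Let $\mathbf e_y$ be the $y$-th unit vector. For a classifier (1) and labels $y<k$, we use the notation

$$\alpha_j=(\boldsymbol\gamma_j(y)-\boldsymbol\gamma_j(k))^T(\mathbf e_y-\mathbf e_k). \tag{11}$$

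Adding $t(\mathbf e_y-\mathbf e_k)$ to $\mathbf p_j$ increases $S_y-S_k$ by $t\alpha_j$.

### 4.1. Rarely Misleading Views

**Theorem 2** *For all $M\ge2$, $K\ge3$ and $\epsilon>0$, there is a non-degenerate model with uniform prior such that $R^*\le\epsilon$ and*

$$R_{\rm lin}\ge c_M\min\{1,(K^{M-1}\epsilon)^{1/M}\},\qquad c_M=\tfrac1{64}(24M-32)^{1-M}.$$

**Proof** A finitely supported distribution $\mu$ on probability vectors with mean $(1/K,\ldots,1/K)$ defines a view by $P(z=\mathbf v\mid y)=K\mu(\mathbf v)v_y$. Under the uniform prior, the posterior given $z=\mathbf v$ is $\mathbf v$ itself.

Let $C$ be a set of $n=\lceil K/2\rceil$ classes, and let $\mathbf u$ be the uniform probability vector on the other classes. Set

$$\delta=\tfrac12\min\{1,(K^{M-1}\epsilon)^{1/M}\},\qquad\sigma=\frac1{6M-8}.$$

Let $\sigma_1=1$ and $\sigma_j=\sigma$ for $j\ge2$. For distinct $y,k\in C$, define

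$$\mathbf m_{y,k}=\tfrac14\mathbf e_y+\tfrac34\mathbf e_k,\qquad\mathbf c_{j,y}=\sigma_j\mathbf e_y+(1-\sigma_j)\mathbf u.$$

In every view, give each $\mathbf m_{y,k}$ mass $\delta/(Kn)$. In each view $j\ge2$, also give each $\mathbf c_{j,y}$ mass $1/(4K)$. Since $\delta\le1/2$ and $K-n\ge n/2$, these points contribute at most $3/(4K)$ to each coordinate of the mean. Put the remaining mass on the unit vectors so that the mean is uniform. Every unit vector receives mass at least $1/(4K)$, so the model is non-degenerate. For $y\in C$ and every $j$,

$$P(z_j=\mathbf c_{j,y}\mid y)\ge\frac\sigma4,\qquad P(z_j=\mathbf m_{y,k}\mid y)=\frac\delta{4n}.$$

Two classes $y,k$ have positive posterior in all views only if $y,k\in C$ and every view equals $\mathbf m_{y,k}$ or $\mathbf m_{k,y}$. Given $Y=y$, this has probability $(\delta/n)^M$ for each $k$. Hence

$$R^*\le\frac{\delta^M}{n^{M-1}}\le\frac{(2\delta)^M}{K^{M-1}}\le\epsilon.$$

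Let $X(y,k,j)$ be the example with label $y$ in which view $j$ is $\mathbf m_{y,k}$ and each other view $i$ is $\mathbf c_{i,y}$. Fix $y<k$ in $C$. Suppose that a classifier is correct on $X(y,k,j)$ and $X(k,y,j)$ for every $j$. Then $S_y-S_k$ is nonnegative on the first example and negative on the second. Subtracting gives $\sum_{i\ne j}\sigma_i\alpha_i-\alpha_j/2>0$. With $s=\sum_i\sigma_i\alpha_i$, this reads

$$(\sigma_j+\tfrac12)\alpha_j<s.$$

Multiply by $\sigma_j/(\sigma_j+\frac12)$ and sum over $j$. The multipliers add up to $\frac23+\frac{M-1}{3M-3}=1$, so we obtain $s<s$, a contradiction.

Every pair in $C$ therefore contributes a misclassified example, and distinct pairs contribute distinct examples. Using $n-1\ge K/4$, we conclude that

$$R_{\rm lin}\ge\binom n2\frac1K\,\frac\delta{4n}\Big(\frac\sigma4\Big)^{M-1}\ge\frac\delta{32}\Big(\frac\sigma4\Big)^{M-1},$$

which is the stated bound. ■

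The construction explains the exponent. The Bayes classifier is in doubt only when all $M$ views are ambiguous about the same pair of classes. A linear classifier can be defeated by one misleading view.

### 4.2. Random Candidate Lists

To drive the error to one, we use the following result.

**Lemma 3** (Kane, 2014, Theorem 1) *There is an absolute constant $C_0$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$ be the indicator of an intersection of at most $m$ halfspaces, where $m\geq 2$. If $\xi$ is uniform and $\xi^i$ is $\xi$ with bit $i$ flipped, then*

$$\sum_{i=1}^nP\big(f(\xi)\ne f(\xi^i)\big)\le C_0\sqrt{n\ln m}.$$

**Theorem 3** *For each $M\geq 2$ there is a constant $C_M$ such that, for all integers $K\ge n\ge2$, some non-degenerate model with uniform prior satisfies*

$$R^*\le\frac{(2n^2)^M}{K^{M-1}},\qquad R_{\rm lin}\ge1-C_M\Big(\frac{\ln n}n\Big)^{1/4}.$$

**Proof** Each view is a list of labels. It has $n$ *heavy* slots of weight $Mt$ and $n^2$ *light* slots of weight $t$, where $t=1/(Mn+n^2)$. To generate a view, choose one slot with probability equal to its weight and place $Y$ there. Fill the other slots with independent uniform labels.

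The likelihood of $y$ is proportional to the total weight of the slots containing $y$. Thus $p_j(y)$ equals that weight. A constant list has positive probability and gives a unit vector, so the model is non-degenerate.

The true label appears in all $M$ lists. Any fixed wrong label does so with probability at most $(2n^2/K)^M$. A union bound gives the claim about $R^*$.

With probability at least $1-M^2/n$, the label is placed in a light slot in every view. Condition on this event. Then $\mathbf p_j=t\mathbf e_Y+\mathbf b_j$, where the *background* $b$, consisting of the contents of all the other slots, is independent of $Y$. Write $x(Y,b)$ for the resulting tuple of posteriors. Fix a classifier (1), and let $\rho$ be its accuracy under this conditioning.

We say that $k$ *outranks* $y$ if $S_k>S_y$, or if $S_k=S_y$ and $k<y$. Let $b^{j,k}$ be $b$ with the first heavy slot of view $j$ overwritten by $k$. Let $Y'$ be a uniform label independent of $(Y,b)$. Define $B_j(Y,Y')$ to be the event that the classifier outputs $Y$ at $x(Y,b)$, but $Y'$ outranks $Y$ at $x(Y,b^{j,Y'})$. We claim that

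$$P(B_j(Y,Y'))\le C_0\sqrt{\ln(2n)/n}. \tag{12}$$

To see this, we use a standard reduction from product spaces to the cube (Blais et al., 2010, for example). Condition on $Y$ and on all of $b$ except the heavy slots of view $j$. Draw $2n$ independent uniform labels $k_{i,0},k_{i,1}$ for $i\le n$, together with a uniform $\xi\in\{0,1\}^n$. Put $k_{i,\xi_i}$ in heavy slot $i$, and set $Y'=k_{1,1-\xi_1}$. This produces the correct joint distribution.

Given the $2n$ labels, let $f(\xi)$ indicate that none of them outranks $Y$. The scores are affine in $\xi$, so $f$ is the indicator of an intersection of at most $2n$ halfspaces. The event $B_j(Y,Y')$ implies $f(\xi)=1$ and $f(\xi^1)=0$. After averaging over the $2n$ labels, the $n$ slots are symmetric. Lemma 3 therefore gives (12).

Now consider the event that the classifier is correct at both $x(Y,b)$ and $x(Y',b)$. Given $b$, these two successes are independent and equally likely. By Jensen's inequality, the event has probability at least $\rho^2$.

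Suppose that it occurs with $Y\ne Y'$, and that none of the $2M$ events $B_j(Y,Y')$ and $B_j(Y',Y)$ occurs. Call the two labels $y<k$. For every $j$, the difference $S_y-S_k$ is then nonnegative at $x(y,b^{j,k})$ and negative at $x(k,b^{j,y})$. On subtracting, the common background cancels and leaves

$$t\sum_i\alpha_i-Mt\,\alpha_j>0.$$

These $M$ expressions sum to zero, a contradiction. Since $Y$ and $Y'$ are exchangeable, (12) implies

$$\rho^2\le\frac1K+2MC_0\sqrt{\ln(2n)/n}.$$

The unconditional accuracy is at most $\rho+M^2/n$. As $K\ge n$, the theorem follows. ■

For two views, take $n=\lfloor K^{1/8}\rfloor$ and let $K\to\infty$. The best linear classifier on the $K^2$ product features has error $O(K^{-1/2})$. The best linear classifier on the $2K$ concatenated features has error tending to one.

### 4.3. The Threshold

For $0<\epsilon\le1$, let $F_M(K,\epsilon)$ be the supremum of $R_{\rm lin}$ over models with $M$ views, $K$ classes and $R^*\le\epsilon$.

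**Corollary 1** *Fix $M\ge2$. Uniformly over $K\ge3$ and $0<\epsilon\le1$,*

$$F_M(K,\epsilon)=\Theta\big(\min\{1,(K^{M-1}\epsilon)^{1/M}\}\big).$$

*Moreover, $F_M(K,\epsilon)\to1$ whenever $K^{M-1}\epsilon\to\infty$. Both statements remain true if the supremum is restricted to non-degenerate models with uniform prior.*

**Proof** The first statement combines Theorems 1 and 2. For the second, apply Theorem 3 with the largest $n$ such that $(2n^2)^M\le K^{M-1}\epsilon$. This $n$ tends to infinity, and $n\le K$ because $\epsilon\le1$. ■

## 5. Conclusion

We determined the worst-case cost of omitting interactions between conditionally independent views. With two views and Bayes error $\epsilon$, the best linear classifier on the concatenated features has worst-case error of order $\min\{1,\sqrt{K\epsilon}\}$. It is accurate whenever $\epsilon\ll1/K$, however poor the individual views are, and it can be almost always wrong when $\epsilon\gg1/K$. With $M$ views, the threshold is $K^{1-M}$.

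The results concern exact features and population error. Our constants do not match in their dependence on $M$. Logistic regression also has vanishing error as $\epsilon\to0$ for fixed $K$ and prior, but we have not determined its optimal rate.

## References

Alexandre, L. A., Campilho, A. C., & Kamel, M. (2001). On combining classifiers using sum and product rules. *Pattern Recognition Letters*, *22*, 1283–1289.

Ando, R. K., & Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML 2007*.

Berend, D., & Kontorovich, A. (2015). A finite sample analysis of the naive Bayes classifier. *Journal of Machine Learning Research*, *16*, 1519–1545.

Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, *80*, 273–294.

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT 1998* (pp. 92–100).

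Huang, W., Srivastava, S., & Wang, W. (2026). Structured latent modeling for supervised multimodal information decomposition. arXiv:2609.35502.

Kakade, S. M., & Foster, D. P. (2007). Multi-view regression via canonical correlation analysis. *COLT 2007*.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *STOC 2014*. arXiv:1309.2987.

Kittler, J., Hatef, M., Duin, R. P. W., & Matas, J. (1998). On combining classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *20*, 226–239.

Kontorovich, A., & Avital, A. (2024). Sharp bounds on aggregate expert error. arXiv:2407.16642.

Lee, J. D., Lei, Q., Saunshi, N., & Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS 2021*.

Sridharan, K., & Kakade, S. M. (2008). An information theoretic framework for multi-view learning. *COLT 2008*.

Ting, K. M., & Witten, I. H. (1999). Issues in stacked generalization. *Journal of Artificial Intelligence Research*, *10*, 271–289.

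Tosh, C., Krishnamurthy, A., & Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT 2021*.

Yarici, Y., & AlRegib, G. (2026). SynCo: Learning cross-modal synergy by contrasting interaction residuals. arXiv:2609.32846.
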